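# Exact Local Minimization of Perturbed Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact local minimizer of a nonconvex quadratic function on a polytope, which is NP-hard to find in the worst case, is shown to be computable in quasi-polynomial time when the right-hand side and the linear cost are randomly perturbed. The Hessian and the constraint matrix are normalized but otherwise arbitrary, and are not perturbed. For $m$ constraints, data and feasible region bounded by $D$, noise of size $\sigma$ and failure probability $\varepsilon$, a randomized parametric algorithm uses $(mD/\sigma\varepsilon)^{O(\log m)}$ real arithmetic operations. Features of the work include: (i) A bound that involves no condition number, (ii) A proof that the number of nearly degenerate constraints is halved whenever the accuracy improves by a polynomial factor, (iii) An application to bounded, perturbed penalty problems for linear programs with equilibrium constraints, and (iv) A bilinear program on which, after any small perturbation of this kind, alternating linear programming takes $2^{\Omega(\sqrt m)}$ steps from some vertex.

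## 1 Introduction

We consider the problem of computing exactly a local minimizer of the quadratic program

$$\text{minimize } f(x):=\tfrac12 xQx+cx\quad\text{subject to}\quad x\in P(b):=\{x\mid Ax\le b\},\tag{1}$$

where $A\in R^{m\times n}$ and $Q$ is symmetric and possibly indefinite. Mangasarian [9] reduced misclassification minimization, and more generally linear programs with equilibrium constraints (LPECs), to problems of this form. For uncoupled constraints he proposed alternating between two linear programs and proved finite termination at a stationary point. How much work is needed to reach such a point was left open.

In the worst case the answer is discouraging. Approximate stationary points can be found in time polynomial in the reciprocal of the tolerance [18], but finding an exact Karush-Kuhn-Tucker point is CLS-complete [6]. Ahmadi and Zhang [1], answering a question of Pardalos and Vavasis [13], showed that no polynomial algorithm finds a local minimizer unless P = NP.

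Smoothed analysis [14] asks whether such difficulty survives a small random perturbation of the data. For the complementarity problem of a bimatrix game it does [4]. Favorable bounds are known for $k$-means [2], for local maximum cut and related combinatorial problems [5, 7], and for quasi-concave objectives of fixed rank on polytopes with small integer vertices [8]. These results use discreteness or low rank. For the general problem (1), Spingarn and Rockafellar [15] showed that local minimizers are nondegenerate for almost all $(b,c)$. This gives no useful running time, because there may be exponentially many of them, and an algorithm may be drawn to one that is exponentially close to degenerate.

In the present work we show that, for normalized but otherwise arbitrary $Q$ and $A$, a polynomially bounded problem (1) with inverse-polynomial noise in $(b,c)$ can be minimized locally and exactly in $m^{O(\log m)}$ operations, with high probability. We know of no earlier quasi-polynomial smoothed bound for general $Q$ and $A$, even for stationary points.

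In Section 2 we describe the model and show that perturbation alone does not make the alternating algorithm fast (Theorem 2.2). Section 3 attaches to an approximately stationary point a primal scale and a dual scale for each constraint. Section 4 gives a parametric search (Algorithm 4.1), which moves the cost along a random walk and reads the data only as accurately as these scales require. Its iterates rarely move far (Lemma 4.3). In Section 5 the unread digits of the data are used to remove degeneracy (Lemma 5.2). This yields the main result, Theorem 5.5, and its LPEC version, Corollary 5.6. Section 6 lists the limitations.

Several ingredients are borrowed. Separating competing points by a random linear cost is the isolation principle of [11, 3], and we claim no novelty for that step. Measuring slacks and multipliers on their own scales is familiar from interior methods [12, 16]. The lower bound uses the tent-map approximation of a square [17] and, like [10], a starting point that depends on the noise.

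Our notation is as follows. The scalar product is $xy$, a vector of ones is $e$, and $x_+$ and $|x|$ are taken componentwise. Unmarked norms are Euclidean or spectral. Row $i$ of $A$ is $A_i$, and $A_B$ consists of the rows indexed by $B$. The symmetric difference of sets is $\triangle$. An *operation* is a real arithmetic operation, a comparison, a square root, or a draw of a uniform or normal random variable.

## 2 Perturbed Data and Alternating Linear Programming

Except in Theorem 2.2 and Corollary 5.6, we scale (1) so that $\|Q\|\le1$ and $\|A_i\|\le1$ for all $i$. Let $D\ge1$ and $\sigma,\varepsilon\in(0,1]$.

**Definition 2.1** ***Smooth and Bounded Data*** A random vector $\theta=(b,c)$ is *$\sigma$-smooth* if, for every fixed $h$, the laws of $\theta$ and $\theta+h$ have total variation distance at most $\|h\|/\sigma$. A pair $(b,c)$ is *$D$-bounded* if $\|b\|_\infty\le D$, $\|c\|\le D$, and $P(b)$ is a nonempty subset of $\{x\mid\|x\|\le D\}$.

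Every Gaussian vector with covariance at least $\sigma^2I$ is $\sigma$-smooth, whatever its mean.

We call $\bar x\in P(b)$, with active set $B$, a *nondegenerate local minimizer* if the rows of $A_B$ are independent, $Q\bar x+c+A_B^T\bar\lambda=0$ for some $\bar\lambda>0$, and $Q$ is positive definite on the null space of $A_B$. These conditions can be checked by linear algebra. They imply that $\bar x$ is a strict local minimizer.

An uncoupled bilinear program has two groups of variables, each confined to its own polyhedron. Algorithm 4.2 of [9] minimizes over the two groups in turn for as long as the objective decreases. We take each of its linear programs to be solved to optimality.

**Theorem 2.2** ***Slow Alternation under Every Small Perturbation*** *For all large $k$ there is an uncoupled bilinear program with $O(k^2)$ constraints and coefficients of size $O(k)$ that has the following property. Change every right-hand side and every linear cost coefficient arbitrarily by at most $1/20$. Then the feasible region lies in $[-2,2]^n$ and has a vertex from which the alternating algorithm solves $\Omega(2^{k/2})$ linear programs.*

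**Proof** The first group contains *core* variables $g_0,\dots,g_k$ subject to

$$0\le g_0\le1,\qquad 0\le g_j\le 2g_{j-1},\qquad g_j\le2-2g_{j-1}\quad(1\le j\le k).$$

The second group contains a copy $g'$. Let $\phi(g):=g_0-\sum_{j\ge1}4^{-j}g_j$. The constraints give $4g_{j-1}(1-g_{j-1})\ge g_j+g_j(1-g_j)$, with equality when $g_j$ is as large as possible. By telescoping, $\phi(g)\ge g_0^2$, and every $g_0\in[0,1]$ has a feasible completion with $\phi(g)\le g_0^2+4^{-k}$.

With $\eta:=2^{-k/2}$, take the objective

$$\phi(g)+\phi(g')-2g_0g_0'-2\eta(g_0+g_0').$$

For fixed $g'$ it equals, up to a constant,

$$(g_0-g_0'-\eta)^2+(\phi(g)-g_0^2).\tag{2}$$

We add variables that can cancel the perturbation. A *register* consists of $4k$ variables $-1\le z_l\le1$, and its value is $\frac1{30}\sum_{l=0}^{4k-1}(2/3)^lz_l$. To the right-hand side of each core constraint, add the value of its own register in the same group. To the cost coefficient of each core variable, add the value of its own register in the opposite group. Give every register variable $z$ a partner $-1\le z'\le1$ in the opposite group, and add $-Wzz'$ to the objective.

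Now perturb the data. With its variables at their perturbed bounds, a register can approximate any $\tau\in[-1/20,1/20]$ to within $5^{-k}$. Indeed, put $t_0=30\tau$, let $z_l$ be the bound having the sign of $t_l$, and put $t_{l+1}=\frac32(t_l-z_l)$. Then $|t_l|\le2$ for all $l$, and the error is $\frac1{30}(2/3)^{4k}t_{4k}$. Set every register to cancel the corresponding perturbation, and put each partner at its bound of the same sign. Complete this to a vertex at which $g_0$ and $g_0'$ are minimal, and hence $O(5^{-k})$.

For all register values the core right-hand sides are within $1/4$ of their nominal values. Thus the core variables lie in $[-1/4,5/4]$, and the point $e/2$ has slack at least $1/4$. By mixing with this point, a change of size $t$ in the right-hand sides is absorbed by moving each core variable by $O(t)$, at a cost of $O(kt)$. Moving a register variable or a partner inward by $t$ costs at least $(0.95W-1)t$. If $W$ is a large multiple of $k$, no linear program therefore changes these variables.

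Each step thus solves a core problem whose data are within $5^{-k}$ of nominal. By the same mixing, its solution is within $O(5^{-k})$, in each coordinate, of a feasible and $O(k5^{-k})$-optimal point of the nominal problem. It follows from (2) that the new value is $g_0=g_0'+\eta+O(2^{-k})$ whenever $0\le g_0'+\eta\le1$. The same holds with the groups exchanged. The previous point is not optimal, so the objective strictly decreases, and this continues for $\Omega(1/\eta)$ steps. □

Gaussian noise with standard deviation a small multiple of $1/\sqrt{\log k}$ satisfies the hypothesis with high probability. After normalization, $D$ and $1/\sigma$ are still polynomial in $k$.

## 3 Frames for Approximately Stationary Points

Put

$$\Lambda:=m+n+D+1/\sigma+1/\varepsilon,\qquad r:=\sigma\varepsilon/(2\sqrt m).$$

The letter $K$ denotes a positive number bounded by an absolute power of $\Lambda$. Its value may change between occurrences.

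Until Algorithm 5.4 we fix deterministic *base data* $(b^0,c^0)$ that are *regular*. This means that they are $D$-bounded and that $P(b^0-re)\ne\emptyset$. Starting from the origin, repeatedly project onto a constraint of $P(b^0-re)$ that is violated by more than $r/2$. Each projection reduces the squared distance to a solution by at least $r^2/4$. In $K$ operations we obtain $x^0\in P(b^0-re/2)$.

All data $(b,c)$ considered below satisfy $\|b-b^0\|_\infty\le r/4$ and $\|c-c^0\|\le2$. Hence $x^0$ has slack at least $r/4$ in $P(b)$. Every $x\in P(b)$ has $\|x\|\le2D$, since $(2x+x^0)/3\in P(b^0)$.

For $g\in R^n$, a dual solution $\pi\geq 0$ of $\max\{gx\mid x\in P(b^0)\}$ satisfies $\pi(b^0-Ax^0)\le2D\|g\|$. Therefore

$$g=A^T\pi\ \text{ with }\ \|\pi\|_1\le K\|g\|,\qquad\text{and so}\qquad\|g\|\le K\|Ag\|_\infty.\tag{3}$$

For $0<\delta\le1$, a *frame of size $\delta$ at* $x\in P(b)$ is a triple $(\hat x,s,\lambda)$ with $s=b-A\hat x>0$ such that

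$$\delta^2/2\le s_i\lambda_i\le\delta^2\ \text{ for all }i,\qquad\nabla f(x)+(\hat x-x)+A^T\lambda=0,\tag{4}$$

$$\tfrac12\|\hat x-x\|^2+\lambda(b-Ax)\le2m\delta^2.\tag{5}$$

**Lemma 3.1** ***Descent or Frame*** *Given $x\in P(b)$ and $\delta$, one can find in $K/\delta^2$ operations either a frame of size $\delta$ at $x$, or a point $z\in P(b)$ with $\|z-x\|\le\delta$ and $f(z)\le f(x)-\delta^2/2$. Every frame satisfies*

$$f(\hat x)\le f(x)+m\delta^2,\qquad\delta^2/K\le s_i,\lambda_i\le K.\tag{6}$$

**Proof** Apply the damped Newton method, starting at $x^0$, to the self-concordant function

$$p\mapsto\delta^{-2}\left(\nabla f(x)(p-x)+\tfrac12\|p-x\|^2\right)-\sum_i\log(b_i-A_ip).$$

Each step lowers it by an absolute constant until the Newton decrement is at most $1/2$ [12]. This takes at most $K/\delta^2$ steps. Let $p$ be the point reached, $\hat x$ the result of a full Newton step from $p$, and $t_i:=A_i(\hat x-p)/(b_i-A_ip)$. Then $|t_i|\le1/2$. With $\lambda_i:=\delta^2(1+t_i)/(b_i-A_ip)$, we have $s_i\lambda_i=\delta^2(1-t_i^2)$, and the Newton equation gives (4).

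Let $d:=\hat x-x$, and let $S$ be the left side of (5). From (4) we get $\nabla f(x)d+\frac12\|d\|^2=\lambda s-S$. Since $\|Q\|\le1$,

$$f(x+td)\le f(x)+t(m\delta^2-S),\qquad0\le t\le1.$$

If (5) fails, $t=\delta/\sqrt{2S}$ gives the required point $z$. The choice $t=1$ gives the first inequality in (6).

Clearly $s_i\le K$. Also $\lambda(b-Ax^0)=\lambda s+(A^T\lambda)(\hat x-x^0)\le K$, so $\lambda_i\le K$. The lower bounds follow from (4). □

**Lemma 3.2** ***Comparison of Frames*** *Let $(\hat x,s,\lambda)$ be a frame of size $\delta$ at $x$ for $(b,c)$. Let $(\hat x',s',\lambda')$ be a frame of size at most $\delta$ at $x'$ for $(b+\beta,\,c+A^T\pi+\xi)$, where*

$$|\beta|\le s/2,\qquad|\pi|\le\lambda/2,\qquad\|\xi\|\le\delta,\qquad\|x'-x\|\le2\delta.$$

*Then $s'\le Ks$ and $\lambda'\le K\lambda$.*

**Proof** Put $\tilde s:=s+\beta$ and $\tilde\lambda:=\lambda-\pi$. Subtracting the two equations (4) and using (5) gives $\|A^T(\lambda'-\tilde\lambda)\|\le K\delta$. Moreover $\tilde s-s'=A(\hat x'-\hat x)$ and $\|\hat x'-\hat x\|\le K\delta$. Hence

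$$\lambda'\tilde s+\tilde\lambda s'=(\lambda'-\tilde\lambda)(\tilde s-s')+\lambda's'+\tilde\lambda\tilde s\le K\delta^2.$$

Every term on the left is positive. Thus $\lambda_i's_i\le K\delta^2$ and $\lambda_is_i'\le K\delta^2$, and the result follows from $\delta^2\le2s_i\lambda_i$. □

The next lemma shows that a change of data which is small relative to the frame costs little, however ill conditioned $A$ may be.

**Lemma 3.3** ***Transport between Nearby Problems*** *Let $(\hat x,s,\lambda)$ be a frame of size $\delta$ at $x$ for $(b,c)$. Let $0<\kappa\le1/2$, $|\beta|\le\kappa s$, $|\pi|\le\kappa\lambda$ and $\|\xi\|\le\delta$. Define*

$$\Pi p:=p+2\kappa(\hat x-p),\qquad f_\xi(p):=f(p)+\xi p,\qquad g_\xi(p):=f_\xi(p)+\pi Ap.$$

*Then $\Pi$ maps each of $P(b)$ and $P(b+\beta)$ into the other, and moves points within $2\delta$ of $x$ by at most $K\kappa\delta$. If $y\in P(b+\beta)$, $\|y-x\|\le2\delta$ and $g_\xi(y)\le g_\xi(\Pi x)$, then*

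$$f_\xi(\Pi y)-f_{\xi'}(x)\le g_\xi(y)-g_{\xi'}(\Pi x)+K\kappa\delta^2\qquad\text{for }\xi'\in\{0,\xi\}.\tag{7}$$

**Proof** If $p\in P(b)$ then $b-A\Pi p\ge2\kappa s$. If $p\in P(b+\beta)$ then $b-A\Pi p\ge\kappa s$. This proves the feasibility claims, and (5) bounds the displacement.

Introduce the norm $\nu(p):=\delta\|p\|+\lambda|Ap|$. Then $|\pi Ap|\le\kappa\nu(p)$, and $\nu(\hat x-x)\le K\delta^2$ by (4) and (5). On the convex hull of $x,y,\hat x$, the gradients of $f_0$ and $f_\xi$ are within $K\delta$ of $-A^T\lambda$. Hence $f_0$, $f_\xi$ and $g_\xi$ are $K$-Lipschitz there with respect to $\nu$.

Since $A(y-x)\le b-Ax+\kappa s$, we have $\lambda(A(y-x))_+\le K\delta^2$. Consequently

$$\nu(y-x)\le-\lambda A(y-x)+K\delta^2\le g_\xi(y)-g_\xi(x)+\kappa\nu(y-x)+K\delta^2.$$

Now $g_\xi(y)-g_\xi(x)\le g_\xi(\Pi x)-g_\xi(x)\le K\delta^2$, so $\nu(y-x)\le K\delta^2$. The quantity to be bounded in (7) is

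$$[f_\xi(\Pi y)-f_\xi(y)]+[f_{\xi'}(\Pi x)-f_{\xi'}(x)]-\pi A(y-\Pi x),$$

and each of these three terms is at most $K\kappa\delta^2$ in absolute value. □

## 4 A Parametric Search

Let $H:=\lceil\Lambda^C\rceil$, where $C$ is a sufficiently large absolute constant. No exponent hidden in $K$ depends on $C$, so we may assume that $H$ is much larger than every $K$ that occurs. Define

$$R:=H^5,\qquad\kappa:=H^{-4},\qquad J:=4\lceil\log_2m\rceil+6,$$

$$\delta_j:=R^{-j},\qquad\gamma_j:=\delta_j/H^3,\qquad\omega:=\delta_J^3,\qquad\zeta:=\omega^4.$$

The search traverses an ordered tree. The root has $H^4R^2$ children, which form level 1. Each node at a level $1\le j<J$ has $R^2$ children. Level $j$ therefore has $N_j:=H^4/\delta_j^2$ nodes.

Each node at level $j\geq1$ carries an independent Gaussian vector with mean zero and covariance $\gamma_j^2I$. Adding these vectors in depth-first order, each node after its descendants, produces a *walk* $\xi$ in $R^n$ that starts at zero. The *period* of a node consists of the steps belonging to its descendants and to itself. The walk is *tame* if $\|\xi\|\le1$ throughout and if, during the period of each node at level $j$, it stays within $\delta_j$ of its position at the start of that period.

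Consider a box $X\subset R^{2m}$ with center $(\beta,\pi)$ and half-widths $(u,v)$. At the current position of the walk, the *data of $X$* are

$$(b^0+\beta,\ c^0+A^T\pi+\xi).$$

Passing to a smaller box amounts to reading more digits of the data.

**Algorithm 4.1** ***Parametric Search*** Start with $x=x^0$ and $X_0=[-R^{-3},R^{-3}]^{2m}$. Visit the nodes of level 1 in order, each with the box $X_0$ and the point returned by the preceding visit. Halt as soon as a step of the walk violates tameness. A visit at level $j$, with box $X$ and point $x$, proceeds as follows.

(a) Apply Lemma 3.1 at $x$, with size $\delta_j$ and the data of $X$. If it gives a descent point $z$, say that the node *escapes* and go to (e).

(b) Otherwise let $(\hat x,s,\lambda)$ be the frame and $\Pi$ the map of Lemma 3.3. Put $y=\Pi x$.

- If $j<J$, bisect each side of $X$ the least number of times needed to make the half-widths satisfy $u\le s/R^3$ and $v\le\lambda/R^3$. Let $X'$ be a uniformly random cell of this subdivision.
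- If $j=J$, let $X'$ consist of one uniformly random point of $X$.

(c) Improve $y$ for the data of $X'$.

- If $j<J$, visit the children in order with $X'$ and $y$. After each visit, let $y$ be the better of the returned point and $\Pi x$ for the current data of $X'$.
- If $j=J$, repeat the following. Apply Lemma 3.1 at $y$ with size $\zeta$, and move $y$ to the descent point if one is given. If a frame $(x^*,s^*,\lambda^*)$ is given, put $B:=\{i\mid s_i^*\le\zeta\}$. By symmetric elimination, find a unit vector $d$ with $A_Bd=0$ and $dQd<-\omega^2/2$, if one exists. If one of $x^*\pm\omega^2d$ is feasible and improves on $y$ by at least $\zeta^2/2$, move $y$ there. If no move is made, *record* the frame and $B$, and end step (c).

(d) If $\|y-x\|>\delta_j$ after any update in (c), the node *escapes* and the rest of (c) is skipped. Whether or not this happens, put $z=\Pi y$.

(e) Advance the walk to the end of the node's period, including the steps of any skipped descendants. Return the better of $x$ and $z$ for the current data of $X$.

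**Lemma 4.2** ***Consistency of the Search*** *As long as the search has not halted, a visit at level $j$ returns a feasible point within $2\delta_j$ of $x$. If it forms a frame $(\hat x,s,\lambda)$ in (b), then:*

*(i) The half-widths of $X$ satisfy $u\le\kappa s$ and $v\le\kappa\lambda$.*

*(ii) Every later frame $(\hat x',s',\lambda')$ formed during the visit, at any depth, satisfies $s'\le Ks$ and $\lambda'\le K\lambda$.*

**Proof** We argue by induction along the search. At level 1, (i) follows from (6), since $R^{-3}\le\kappa\delta_1^2/K$.

Suppose (i) holds at a node of level $j$. By the test in (d), later frames of this visit are formed at points within $\sum_{l\ge j}\delta_l\le2\delta_j$ of $x$. Their boxes lie in $X$, and the walk has moved by at most $\delta_j$. Lemma 3.2 therefore gives (ii) directly, with no accumulation of factors over the levels.

For the frame of a child, (ii) and (4) give $s'\ge s/(KR^2)$ and $\lambda'\ge\lambda/(KR^2)$. The half-widths of $X'$ are thus at most $Ks'/R\le\kappa s'$ and $K\lambda'/R\le\kappa\lambda'$. This is (i) for the child.

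Feasibility follows from (i) and Lemma 3.3. A child's visit, or a move at a leaf, displaces $y$ by at most $\delta_j/2$. Hence $\|y-x\|\le3\delta_j/2$ and $\|z-x\|\le2\delta_j$. □

Each move at a leaf lowers a function of range at most $K$ by at least $\zeta^2/2$. The whole search therefore takes $H^{O(J)}=\Lambda^{O(\log m)}$ operations.

**Lemma 4.3** ***Escapes Are Rare*** *Let $\ell$ be a uniformly random leaf, independent of the search. Let $\mathcal E$ be the event that the walk is tame and no node on the path to $\ell$, including $\ell$, escapes. Then $\Pr(\mathcal E)\ge1-K/H$.*

**Proof** Each coordinate of the walk has variance $J/H^2$ in total, and at most $J\gamma_j^2$ over a period at level $j$. By the Gaussian maximal inequality, each of the $H^{O(J)}$ requirements of tameness fails with probability at most $4n\exp(-H^2/(2nJ))$. So the walk is tame with probability at least $1-1/H$.

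Fix a level $j$. For a completed visit, let $\Delta$ be the objective value of the returned point at the end of the period, minus that of $x$ at its start. Both values refer to the data of the box $X$ received by the visit.

At level $j$ we write $\Delta=\Xi x-G$. Here $\Xi$ is the increment of the walk over the period, and $G\ge0$ is the amount by which the returned point is better than $x$ in (e). At a level $l<j$, let $\Xi'$ be the increment of the walk in (e). The returned point is no worse than $z$, so (7) with $\xi'=0$ gives

$$\Delta\le\Xi'z+K\kappa\delta_l^2+\sum_{\text{visited children}}\Delta.$$

This also holds when the node escapes in (a).

For a tame walk, the values $\Delta$ at level 1 telescope to a number that is at least $-K$. Since $N_l\kappa\delta_l^2=1$, summation over the tree gives

$$\sum_{\text{visits at level }j}G\le K+Z,\tag{8}$$

where $Z$ is the sum of all the terms $\Xi x$ and $\Xi'z$ above. These terms involve disjoint stretches of the walk. Each stretch, and the point multiplying it, is determined before the stretch begins. If the search halts, we keep in $Z$ the stretches already begun. Thus $Z$ is the final value of a martingale, and $\mathbf EZ^2\le4D^2J/H^2\le1$.

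Now consider an escape at level $j$, just before step (e). If it occurred in (a), then $z$ is better than $x$ by at least $\delta_j^2/2$. If it occurred in (d), then $\|z-x\|\ge\delta_j/2$, and by (7) with $\xi'=\xi$ the point $z$ is worse than $x$ by at most $K\kappa\delta_j^2\le\gamma_j\delta_j/4$.

Given the past, the increment $\Xi'$ in (e) is a centered Gaussian vector with covariance at least $\gamma_j^2I$. With conditional probability above $1/7$ it satisfies $\Xi'(x-z)\ge\gamma_j\|x-z\|$. In both cases this makes $G\ge\gamma_j\delta_j/4$. By (8), the expected fraction of the nodes of level $j$ that escape is at most

$$\frac7H+\frac{K}{N_j\gamma_j\delta_j}\le\frac KH,$$

because $N_j\gamma_j\delta_j=H$. Summing over $j$ completes the proof. □

## 5 Extraction of an Exact Solution

We realize the random choices on the path to $\ell$ in the following way. Draw $p^*=(\beta^*,\pi^*)$ uniformly from $X_0$ in advance. At each ancestor of $\ell$ choose the cell that contains $p^*$, and at $\ell$ choose $p^*$ itself. Given the past, $p^*$ is uniform in the current box on this path. Hence the joint law of $\ell$ and the search is unchanged.

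The data solved at $\ell$ are

$$(b^*,c^*):=(b^0,c^0)+h,\qquad h:=(\beta^*,\ A^T\pi^*+\xi_\ell),\tag{9}$$

where $\xi_\ell$ is the position of the walk at the start of the period of $\ell$. Note that $h$ does not depend on the base data.

On $\mathcal E$, the leaf $\ell$ records a frame $(x^*,s^*,\lambda^*)$ and a set $B$. By (4) and (5),

$$s_i^*\le\zeta\ \ (i\in B),\qquad\lambda_i^*\le\zeta\ \ (i\notin B),\qquad\|Qx^*+c^*+A^T\lambda^*\|\le K\zeta.\tag{10}$$

For $j<J$, let $s^j,\lambda^j$ belong to the frame of the ancestor of $\ell$ at level $j$, and let $u^j,v^j$ be the half-widths of the cell chosen there. Let $\mathcal F_j$ denote the information consisting of $\ell$, the entire walk, and the search up to and including this choice. Given $\mathcal F_j$, the point $p^*$ is uniform in that cell.

Either $u_i^j=R^{-3}$, or $u_i^j>s_i^l/(2R^3)$ for some $l\le j$. The analogous statement holds for $v_i^j$. By (6) and Lemma 4.2(ii), $u^j\ge s^j/(KR^3)$ and $v^j\ge\lambda^j/(KR^3)$. Therefore

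$$u_i^jv_i^j\ge\frac{\delta_j^2}{KR^6},\qquad u_i^j\ge\omega,\qquad v_i^j\ge\omega.\tag{11}$$

**Lemma 5.1** ***Distance from a Subspace*** *Let $p$ be uniform in $[-1,1]^N$, and let $L$ be an affine subspace of codimension at least $k$. The probability that $p$ is within $t$ of $L$ in the maximum norm is at most $(Nt)^k$.*

**Proof** We have $L\subseteq\{p\mid Wp=a\}$ for some $k\times N$ matrix $W$ of rank $k$. Multiply by the inverse of a $k\times k$ submatrix of largest absolute determinant. Then $W$ contains an identity matrix, and by Cramer's rule its entries lie in $[-1,1]$. The event implies $\|Wp-a\|_\infty\le Nt$. Given the other coordinates, this confines each of the $k$ coordinates belonging to the identity to an interval of length $2Nt$. □

The next lemma is the central step. A constraint is nearly degenerate when both its slack and its multiplier are small compared with the unread noise. The search can produce many such constraints only if it has many active sets to choose from. If it produces few, it has few active sets to choose from four levels later.

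**Lemma 5.2** ***Halving of Degeneracy*** *There is a set $I$ determined by $\mathcal F_{J-1}$ such that, with probability at least $1-K/H$, the event $\mathcal E$ occurs, $B=I$, and*

$$\lambda_i^*>\omega/H\ \ (i\in B),\qquad s_i^*>\omega/H\ \ (i\notin B).\tag{12}$$

**Proof** Put $I_1:=\emptyset$. For $j=1,5,9,\dots,J-5$ define

$$U_j:=\{i\mid s_i^*\le u_i^j/H\ \text{ and }\ \lambda_i^*\le v_i^j/H\},\qquad I_{j+4}:=\{i\mid s_i^{j+4}\le u_i^j/H^2\}.$$

Thus $U_j$ is the set of nearly degenerate constraints, and $I_j$ is a prediction of $B$ that is determined by $\mathcal F_j$. We take $I_j=\emptyset$ if the search forms no frame at that ancestor.

We first show that on $\mathcal E$,

$$B\,\triangle\,I_{j+4}\subseteq U_j.\tag{13}$$

If $i\in I_{j+4}\setminus B$, then $\lambda_i^*\le\zeta\le v_i^j/H$, and Lemma 4.2(ii) gives $s_i^*\le Ks_i^{j+4}\le u_i^j/H$. If $i\in B\setminus I_{j+4}$, then $s_i^*\le\zeta\le u_i^j/H$, and Lemma 4.2(ii), (4) and (11) give

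$$\lambda_i^*\le K\lambda_i^{j+4}\le\frac{KH^2\delta_j^2}{R^8u_i^j}\le\frac{KH^2}{R^2}v_i^j\le\frac{v_i^j}H.$$

This proves (13).

We next show that

$$\Pr\left(\mathcal E\ \text{ and }\ |U_j|>\tfrac12|B\,\triangle\,I_j|\right)\le K/H.\tag{14}$$

Condition on $\mathcal F_j$, and fix index sets $B'$ and $U$. Let $L$ be the set of $(\beta,\pi)$ for which the system

$$Ax+s=b^0+\beta,\qquad Qx+c^0+\xi_\ell+A^T\pi+A^T\lambda=0,$$

$$s_i=0\ \ (i\in B'\cup U),\qquad\lambda_i=0\ \ (i\notin B'\setminus U)$$

has a solution $(x,s,\lambda)$, with no sign restrictions. The number of free unknowns is

$$n+(m-|B'\cup U|)+|B'\setminus U|=n+m-|U|.$$

By (3), the map $(\beta,\pi)\mapsto(\beta,A^T\pi)$ is onto $R^{m+n}$. Hence $L$ is an affine subspace of codimension at least $|U|$.

Suppose that $\mathcal E$ occurs, $B=B'$ and $U\subseteq U_j$. Set the prescribed components of $s^*$ and $\lambda^*$ to zero, and compensate in the corresponding components of $\beta^*$ and $\pi^*$. By (3), the residual in (10) is removed by a further change of at most $K\zeta$ in $\pi^*$. This gives a point of $L$ that differs from $p^*$ by at most $2/H$ times the half-width in every coordinate. By Lemma 5.1, our supposition has conditional probability at most $(4m/H)^{|U|}$.

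If the event in (14) occurs, put $k:=\lfloor\frac12|B\triangle I_j|\rfloor+1$. Then $|B\triangle I_j|<2k$, and $U_j$ has a subset $U$ with $k$ elements. For each $k$ there are at most $(m+1)^{3k}$ such pairs $(B,U)$. The probability in (14) is therefore at most

$$\sum_{k\ge1}\left(\frac{4m(m+1)^3}H\right)^k\le\frac KH.$$

By Lemma 4.3, (13) and (14), with probability at least $1-K/H$ the event $\mathcal E$ occurs, $|U_1|\le m/2$, and each subsequent $|U_{j+4}|$ is at most $|U_j|/2$. Since $J-5=1+4\lceil\log_2m\rceil$, the set $U_{J-5}$ is empty. Now (13) gives $B=I_{J-1}$, while (10) and (11) give (12). □

The exact solution is recovered from the linear system

$$T_B\begin{pmatrix}\bar x\\ \bar\lambda\end{pmatrix}=\begin{pmatrix}-c^*\\ b_B^*\end{pmatrix},\qquad T_B:=\begin{pmatrix}Q&A_B^T\\A_B&0\end{pmatrix}.\tag{15}$$

**Proposition 5.3** ***Exactness at a Random Leaf*** *For all regular base data, with probability at least $1-K/H$, the leaf $\ell$ records a set $B$ for which $T_B$ is nonsingular and the solution $\bar x$ of (15) is a nondegenerate local minimizer for $(b^*,c^*)$.*

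**Proof** On $\mathcal E$, by (6) and (10), the vector $(x^*,\lambda_B^*)$ has norm at most $K$ and satisfies (15) with a residual of norm at most $K\zeta$.

Condition on $\mathcal F_{J-1}$, which fixes the set $I$ of Lemma 5.2. Suppose that $\|T_I(g,a)\|<\omega^2$ for some unit vector $(g,a)$. Since $T_I$ is symmetric, $\mathcal E$ and $B=I$ together imply

$$|b_I^*a-c^*g|\le K\omega^2.$$

The expression inside the absolute value is affine in $p^*$, with coefficients $a$ and $-Ag$. By (3), one coefficient has magnitude at least $1/K$. By (11), the inequality has conditional probability at most $K\omega\le K/H$.

Thus, with probability at least $1-K/H$, the conclusions of Lemma 5.2 hold and every singular value of $T_B$ is at least $\omega^2$. In that case $(\bar x,\bar\lambda)$ is within $K\zeta/\omega^2=K\omega^2<\omega/H$ of $(x^*,\lambda_B^*)$. By (12), $\bar\lambda>0$ and all constraints outside $B$ are strictly satisfied at $\bar x$. The rows of $A_B$ are independent because $T_B$ is nonsingular.

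Finally, let $\mu$ be an eigenvalue of the form $Q$ restricted to the null space of $A_B$, with unit eigenvector $g$. Then $T_B(g,a)=(\mu g,0)$ for some $a$, so $|\mu|\ge\omega^2$. If $\mu$ were negative, step (c) would have found a direction $d$. By (12), both points $x^*\pm\omega^2d$ are feasible. By (6), the better of them improves on $y$ by at least $\omega^6/4-m\zeta^2\ge\zeta^2/2$. The frame would then not have been recorded. Hence $\mu>0$. □

It remains to arrange that the problem solved at $\ell$ is the given one.

**Algorithm 5.4** ***Exact Local Minimization of (1)*** The input is $Q,A,b,c,D,\sigma,\varepsilon$.

- Draw the walk, the leaf $\ell$ and the point $p^*$. Compute $h$ from (9).
- Run Algorithm 4.1 with base data $(b^0,c^0):=(b,c)-h$, following $p^*$ on the path to $\ell$. Abandon the run if a step is undefined or if it exceeds the operation bound that holds for regular base data.
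- If $\ell$ records a set $B$, solve (15). Return $\bar x$ if it is a nondegenerate local minimizer of (1). In every other case report failure.

**Theorem 5.5** ***Quasi-Polynomial Smoothed Complexity*** *Let $Q$ be symmetric with $\|Q\|\le1$, let $\|A_i\|\le1$ for all $i$, and let $(b,c)$ be $\sigma$-smooth. Algorithm 5.4 performs at most*

$$(m+n+D+1/\sigma+1/\varepsilon)^{O(\log m)}$$

*operations. It either returns an exact nondegenerate local minimizer of (1) or reports failure. Over the data and its own random choices, it succeeds with probability at least*

$$\Pr\big((b,c)\text{ is }D\text{-bounded}\big)-\varepsilon.$$

**Proof** Only the probability bound remains to be shown. Let $\theta:=(b,c)$. Since $P(b-re)\subseteq P(b)$, smoothness gives

$$\Pr\big(P(b)\ne\emptyset,\ P(b-re)=\emptyset\big)=\Pr\big(P(b)\ne\emptyset\big)-\Pr\big(P(b-re)\ne\emptyset\big)\le\frac{r\sqrt m}\sigma=\frac\varepsilon2.$$

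Hence $\Pr(\theta\text{ is regular})\ge\Pr(\theta\text{ is }D\text{-bounded})-\varepsilon/2$.

Let $\rho$ denote all the random numbers used by the algorithm. They are independent of $\theta$ and determine $h$, and $\mathbf E\|h\|\le K/H$. Let $S(\rho)$ be the set of base data $\theta^0$ for which the search, followed by (15), produces within the operation bound a nondegenerate local minimizer for $\theta^0+h$. The algorithm succeeds exactly when $\theta-h\in S(\rho)$. Applying smoothness for each fixed $\rho$, and then Proposition 5.3 for each fixed $\theta$, we obtain

$$\Pr\big(\theta-h\in S(\rho)\big)\ge\Pr\big(\theta\in S(\rho)\big)-\mathbf E\|h\|/\sigma\ge\Pr(\theta\text{ is regular})-K/H.$$

For large $C$ we have $K/H\le\varepsilon/2$. □

A nonempty bounded polyhedron has $m>n$, which gives the form of the bound stated in the abstract. The algorithm does not need to know the unperturbed data.

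We return now to the LPEC. Its penalty problem in [9] is

$$\text{minimize } cx+dy+\alpha x(Mx+Ny+q)\quad\text{subject to}\quad Mx+Ny+q\ge0,\ \ (x,y)\ge0.\tag{16}$$

Here the sign constraints need not be perturbed.

**Corollary 5.6** ***Local Solution of the LPEC Penalty Problem*** *Let (16) have $m$ inequalities. Let $c,d,q$ have independent Gaussian entries of variance $\sigma^2$. Suppose that their means, the entries of $M$ and $N$, and $\alpha$ are at most $D$ in absolute value. Suppose also that, with probability at least $1-\varepsilon$, the feasible region is nonempty and lies in the ball of radius $D$. Then an exact strict local minimizer of (16) can be found in $(mD/\sigma\varepsilon)^{O(\log m)}$ operations with probability at least $1-2\varepsilon$.*

**Proof** Draw a centered Gaussian vector $t$ with covariance $\sigma^2I$, and substitute $(x,y)=z-t$. Let $Q$ be the Hessian of (16). In the variable $z$, the right-hand sides and the linear cost are

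$$-t,\qquad q-[M\ N]t,\qquad(c+\alpha q,\,d)-Qt.$$

They arise from $(t,q,c,d)$ by a block triangular map whose inverse has norm at most $K$. After the rows and the objective are normalized, the data are therefore $(\sigma/K)$-smooth. They are $K$-bounded with probability at least $1-3\varepsilon/2$. Apply Theorem 5.5 with failure parameter $\varepsilon/2$. □

Theorem 5.5 also covers the parametric misclassification program (41) of [9] for arbitrary point sets, once its variables are bounded and its right-hand sides and linear costs are perturbed.

## 6 Conclusion

We have shown that a random perturbation of the right-hand side and the linear cost brings exact local minimization of any bounded quadratic program within quasi-polynomial time, provided the size of the data and the reciprocal of the noise level are polynomial. In the same model, alternating linear programming can take $2^{\Omega(\sqrt m)}$ steps from an unfavorable vertex.

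The result has three limitations. It concerns local minimizers, so it guarantees neither a minimum number of misclassified points nor complementarity in (16). It requires noise in both $b$ and $c$, and does not cover a perturbation of the point sets alone. Finally, the bound is not polynomial, because each halving in Lemma 5.2 costs a polynomial factor in accuracy. Whether the factor $\log m$ can be removed from the exponent remains open.
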